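# One Loop Suffices: A Normal Form for First-order Rewritable Guarded, Sticky and Shy Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classes of existential rules (TGDs) guarantee first-order rewritability by allowing only certain kinds of recursion. We show that, within the main decidable families, one fixed recursive rule can replace all of these kinds. The rule forms ordered pairs. A *pairing program* consists of this rule, its initialisation, and one layer of conjunctive views.

We consider finite sets of constant-free TGDs that satisfy one of two conditions on how nulls are created. The conditions cover weakly frontier-guarded sets, weakly sticky sets, shy sets, sets with a terminating Skolem chase, and all single-head sets over binary schemas. We prove that such a set is first-order rewritable **if and only if** it gives the same answers to all conjunctive queries as a pairing program. Consequently, each fixed rewritable set in these classes has rewritings with linear-size disjuncts, and polynomial-size rewritings if two auxiliary constants are allowed. Its query answering problem is in NP. The proof uses a locality theorem that holds for every first-order rewritable set.

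## 1 Introduction

Ontology-based data access answers queries over a database together with a set of rules, often tuple-generating dependencies (TGDs). The problem is undecidable in general. The main decidable families rest on acyclicity (Fagin et al. 2005), guardedness (Calì, Gottlob, and Kifer 2013; Baget et al. 2011a), stickiness (Calì, Gottlob, and Pieris 2012) and shyness (Leone et al. 2012).

First-order rewritable sets are especially useful, because an ordinary database system can answer their queries. Linear, multi-linear and sticky sets are rewritable, for apparently different reasons. Asuncion et al. (2018) sought a common generalisation by inspecting the loops of a rule set and listing several types of admissible loop.

How long must such a list be? Even within the decidable families, no decidable list can recognise exactly the rewritable sets, since rewritability is undecidable for full TGDs (Gaifman et al. 1993). We ask instead which loops are needed to *express* these sets. The answer is a single loop:

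$$\mathsf{dom}(X),\mathsf{dom}(Y)\to\exists Z\ \mathsf{pair}(X,Y,Z),\mathsf{dom}(Z).$$

**Example 1.** The following rules describe itineraries in a transport network.

- $\sigma_1$: $\mathsf{link}(X,Y)\to\exists UV\ \mathsf{visit}(X,U),\mathsf{visit}(Y,V)$
- $\sigma_2$: $\mathsf{visit}(X,U),\mathsf{link}(X,Y)\to\exists V\ \mathsf{next}(U,V),\mathsf{visit}(Y,V)$

This set is not acyclic, guarded or sticky, and its loop performs a join at every step. Suppose that we instead build all nested pairs of constants, without consulting $\mathsf{link}$. Whenever $\mathsf{link}(x,y)$ holds, $u=\langle w,x\rangle$ and $v=\langle u,y\rangle$, we output $\mathsf{visit}(x,u)$, $\mathsf{next}(u,v)$ and $\mathsf{visit}(y,v)$.

The history $w$ may be impossible, but this does no harm, because $\sigma_1$ lets an itinerary start at $x$. On databases of $\mathsf{link}$ facts, the output satisfies exactly the entailed queries about $\mathsf{visit}$ and $\mathsf{next}$. □

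In general, nulls can survive an impossible step, so one cannot simply restart. We show that rewritability supplies finitely many tests that make impossible histories harmless. Our contributions are as follows.

1. For every rewritable set, we prove that a query true of some Skolem terms follows from the database and a bounded number of top levels of those terms (Section 3).
2. We define *tree-like* and *sticky-like* sets. Such a set is rewritable exactly when it is equivalent to a pairing program. We derive bounds on rewritings, and show that finitely many queries certify rewritability of all queries (Sections 3 and 4).
3. We extend the normal form to layered combinations of rewritable sets of these two kinds (Section 5).
4. We show that the two conditions cover the classes listed in the abstract. Some such condition is necessary, and linear rules cannot replace pairing (Section 6).

The closest earlier work is by Ostropolski-Nalewaja et al. (2022), who also study rewritability through the atoms that create Skolem terms. They establish a locality property, and hence linear-size disjuncts, for rewritable single-head sets that are binary or guarded. They note that sticky sets lack this property but still have linear-size disjuncts. They also construct rewritable sets that need disjuncts of $K$-fold exponential size.

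Related transformations include the linearisation of guarded rules (Gottlob, Manna, and Pieris 2014) and the reduction of sticky to joinless rules for finite controllability (Gogacz and Marcinkowski 2013). Zhang et al. (2020) prove that there is no universal language for first-order rewritable ontologies. For ontologies with prescribed bounds on witness size, they obtain one using disjunction and equality.

To our knowledge, the normal form is new even for linear and sticky sets, and the bounds on rewritings are new for rewritable weakly guarded, weakly sticky and shy sets.

## 2 Preliminaries

**Databases and queries.** Fix a finite schema $\mathcal R$. An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. A *conjunctive query* (CQ) $q(\mathbf X)$ is an existentially quantified conjunction of atoms over variables, with answer variables $\mathbf X$. A UCQ is a disjunction of CQs, which may equate answer variables. A formula is *positive* if it is built from atoms and equalities using $\wedge$, $\vee$ and $\exists$.

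**TGDs and rewritability.** A TGD has the form $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$, where $\varphi$ and $\psi$ are non-empty conjunctions of atoms without constants. Its *frontier* is the tuple $\mathbf X$ of shared variables, and its *body query* is $\exists\mathbf Y\varphi$. It is *full* if $\mathbf Z$ is empty.

Throughout, $\Sigma$ is a finite set of TGDs. We write $I\models_\Sigma\theta$ for $I\cup\Sigma\models\theta$, treating all terms of $I$ and $\theta$ as constants.

A *rewriting* of $q$ is a formula $q'$ such that $D\models_\Sigma q(\mathbf c)$ iff $D\models q'(\mathbf c)$, for all databases $D$ over $\mathcal R$ and all tuples $\mathbf c$. The set $\Sigma$ is *first-order rewritable* if every CQ has a first-order rewriting. We use two standard facts.

- A CQ with a first-order rewriting has a UCQ rewriting, by the finite homomorphism preservation theorem (Rossman 2008).
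- There is a procedure that, given $\Sigma$ and $q$, halts exactly when a UCQ rewriting exists, and returns one (König et al. 2015).

For rewritable $q$, let $s(q)\ge1$ bound the number of atoms in each disjunct of such a rewriting. Thus $I\models_\Sigma q(\mathbf t)$ implies $I'\models_\Sigma q(\mathbf t)$ for some $I'\subseteq I$ with at most $s(q)$ atoms.

**Lemma 1 (Entailment tests).** *Let $\varphi(\mathbf X)$ be a possibly empty conjunction of CQs, and let $\psi(\mathbf X)$ be a rewritable CQ. One can compute a positive formula $T(\mathbf X)$ such that, for every finite instance $I$ and every tuple $\mathbf a$ of terms, inside or outside $I$,*

$$I\cup\{\varphi(\mathbf a)\}\models_\Sigma\psi(\mathbf a)\quad\text{iff}\quad I\models T(\mathbf a).$$

*Proof.* Replace the quantified variables of $\varphi$ by fresh constants. The entailment holds iff a disjunct of the rewriting of $\psi$ matches $I\cup\varphi(\mathbf a)$.

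For each atom of a disjunct, choose whether it goes to $I$ or to a specified atom of $\varphi$. Each choice imposes equalities. Discard it if a fresh constant is equated with another fresh constant, with a variable of $\mathbf X$, or with a variable of an atom sent to $I$. Each remaining choice is a conjunctive condition on $I$ and $\mathbf a$. Let $T$ be their disjunction. □

**The chase.** We use the Skolem chase (Marnette 2009). Applying $\sigma$ with frontier image $\mathbf t$ gives each existential variable $Z$ the value $f_{\sigma,Z}(\mathbf t)$. Applications are performed in a fair order, and only if they add an atom. The result $\mathsf{chase}(D,\Sigma)$ is independent of the order. It is a model of $D\cup\Sigma$ that satisfies exactly the entailed CQs.

## 3 Events and Derivation Trees

### 3.1 Locality of Skolem terms

An *event* $e$ is an application of a non-full rule. We write $\mathsf{fr}(e)$ for its frontier image, $\mathsf{new}(e)$ for the nulls it creates, and $H(e)$ for its head image. For a set $W$ of events, $H(W)$ is the union of their head images. Nulls are ordered by time of creation, with ties broken arbitrarily.

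For a tuple or set $\mathbf t$ of chase terms, let $J_1(\mathbf t)$ consist of the events that create its nulls. Put

$$J_{d+1}(\mathbf t)=J_d(\mathbf t)\cup\bigcup_{e\in J_d(\mathbf t)}J_1(\mathsf{fr}(e)),\qquad J(\mathbf t)=\bigcup_d J_d(\mathbf t).$$

So $J_d(\mathbf t)$ describes the top $d$ levels of $\mathbf t$. Its size is bounded in terms of $d$, $|\mathbf t|$ and $\Sigma$.

**Theorem 1 (Locality).** *Suppose $\mathsf{chase}(D,\Sigma)\models q(\mathbf t)$, where $\mathbf t$ may contain nulls. Then:*

1. *$D\cup H(J(\mathbf t))\models_\Sigma q(\mathbf t)$;*
2. *if $q$ is rewritable, then $D\cup H(J_{s(q)}(\mathbf t))\models_\Sigma q(\mathbf t)$.*

*Proof.* (1) Take a model of $D\cup H(J(\mathbf t))\cup\Sigma$. We map the chase into it, following the order of applications. Constants, and nulls created in $J(\mathbf t)$, are sent to their interpretations. This respects the heads of events in $J(\mathbf t)$, because their frontier terms are also of these two kinds. For every other event, choose witnesses supplied by its rule. The resulting homomorphism sends $\mathbf t$ to its interpretation.

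(2) Give the $i$-th event weight $2^i$. By (1), there is a finite set $W$ of events with $D\cup H(W)\models_\Sigma q(\mathbf t)$. Choose one of least total weight. Then $|W|\le s(q)$.

We claim that every $e\in W$ creates a null that occurs in $\mathbf t$ or in the frontier of another event of $W$. Suppose that $e$ does not, and put

$$W'=(W\setminus\{e\})\cup J(\mathsf{fr}(e)).$$

Apply (1) to the body query of $e$. It shows that every model of $D\cup H(W')\cup\Sigma$ has witnesses for the head of $e$. The nulls of $\mathsf{new}(e)$ occur neither in $H(W')$ nor in $\mathbf t$, so we may interpret them as these witnesses. Hence $D\cup H(W')\models_\Sigma q(\mathbf t)$. All added events precede $e$, so $W'$ is lighter than $W$. This contradiction proves the claim.

Starting from any $e\in W$, the claim gives a chain of successively later events of $W$ that ends in $J_1(\mathbf t)$. The chain has at most $s(q)$ members. Therefore $W\subseteq J_{s(q)}(\mathbf t)$. □

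### 3.2 Two conditions on the creation of nulls

Fix $r\ge0$. A chase term is *low* if its nesting depth is at most $r$, and *high* otherwise. Constants have depth $0$. An event is low or high according to the nulls it creates.

Let $E$ be the finite instance consisting of $D$ and the heads of all low events. By Theorem 1(1), $E$ entails every chase atom without high nulls.

**Definition 1 (Tree-like sets).** $\Sigma$ is *tree-like* if there are $r$ and $k$ such that, for every $D$ and some order of the chase, each high event $e$ has a set $\mathsf{bag}(e)$ of at most $k$ earlier high nulls satisfying the following conditions.

1. $\mathsf{bag}(e)$ contains the high nulls of $\mathsf{fr}(e)$.
2. If $\mathsf{bag}(e)\neq\emptyset$ and $p$ creates its youngest null, then $\mathsf{bag}(e)\subseteq\mathsf{bag}(p)\cup\mathsf{new}(p)$.

We call $p$ the *parent* of $e$.

Thus the heads of high events have a tree decomposition that follows the order of creation and has bounded width once low terms are ignored.

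The second condition relaxes the sticky property of Calì, Gottlob, and Pieris (2012). The *derivation tree* of an application has that application at its root. For each body atom whose image contains a high null, it has a separate subtree. This is the derivation tree of the application that first produced that image, through a chosen head atom.

Let $V$ be a variable mapped to a high null at a node $\nu$ of the tree. We define its *origins*. If $V$ is existential, its only origin is $(\nu,V)$. Otherwise, each body occurrence of $V$ corresponds to a variable in the chosen head atom of a child, and $V$ inherits the origins of all these variables. A null is *joined* in the tree if it is the image of a variable with at least two origins.

**Definition 2 (Sticky-like sets).** $\Sigma$ is *sticky-like* if there is $r$ such that, for every $D$ and some order of the chase, each null joined in the derivation tree of a high event $e$ belongs to $\mathsf{fr}(e)$.

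Neither condition implies rewritability: every set of full TGDs satisfies both.

## 4 Pairing Programs

### 4.1 Definition and rewritings

Let $\hat{\mathcal R}$ contain a fresh copy $\hat p$ of each predicate $p\in\mathcal R$. We write $\hat q$ for the corresponding copy of a query $q$.

**Definition 3 (Pairing program).** A *pairing program* $\Pi$ consists of the rules

$$\begin{aligned}
p(X_1,\dots,X_n)&\to\mathsf{con}(X_i)\qquad(p\in\mathcal R,\ 1\le i\le n),\\
\mathsf{con}(X)&\to\mathsf{dom}(X),\\
\mathsf{con}(X)&\to\exists Z\ \mathsf{nil}(Z),\mathsf{dom}(Z),\\
\mathsf{dom}(X),\mathsf{dom}(Y)&\to\exists Z\ \mathsf{pair}(X,Y,Z),\mathsf{dom}(Z),
\end{aligned}$$

and finitely many *views*. A view is a full TGD with a body over $\mathcal R\cup\{\mathsf{con},\mathsf{dom},\mathsf{nil},\mathsf{pair}\}$ and one head atom over $\hat{\mathcal R}$.

We call $\Pi$ *equivalent* to $\Sigma$ if, for all databases $D$ and CQs $q$ over $\mathcal R$ and all tuples $\mathbf c$,

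$$D\models_\Sigma q(\mathbf c)\quad\text{iff}\quad D\models_\Pi\hat q(\mathbf c).$$

We assume that predicates have positive arity and that $D$ is non-empty, since the empty database entails no CQ. The terms of $\mathsf{chase}(D,\Pi)$ then form the set $\mathbb A$ of finite binary trees whose leaves are constants of $D$ or a single element $\mathit{nil}$. Its $\hat{\mathcal R}$-atoms are the *output* of $\Pi$.

Every positive formula over $\mathbb A$ can be expressed by views. It suffices to split disjunctions, remove equalities by identifying variables, and add $\mathsf{dom}$ atoms.

**Proposition 1.** *Let $\Pi$ be a pairing program and $q$ a CQ.*

1. *Over $\mathcal R$-databases, $\hat q$ has a UCQ rewriting whose disjuncts have $O(|\Pi|\cdot|q|)$ atoms.*
2. *Deciding $D\models_\Pi\hat q(\mathbf c)$ is NP-complete in combined complexity.*
3. *A positive rewriting that uses two distinct auxiliary constants $0,1$ is computable in polynomial time.*

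*Proof.* Choose a fresh copy of a view for each atom of $\hat q$, and equate the head arguments with those of the atom. Read $\mathsf{pair}(X,Y,Z)$ as $Z=\langle X,Y\rangle$ and $\mathsf{nil}(Z)$ as $Z=\mathit{nil}$. Add $\mathsf{con}$ atoms for the answer variables and for one fresh variable. Call the $\mathcal R$-atoms and $\mathsf{con}$ atoms *data atoms*.

This choice has a match exactly when three conditions hold:

- the equations have a most general unifier $\theta$;
- $\theta$ maps the variables of data atoms to variables;
- the data atoms, after applying $\theta$, have a match in $D$.

A $\mathsf{con}$ atom is a disjunction of single-atom CQs, so (1) follows. Unifiability and the equalities imposed by $\theta$ can be computed in polynomial time. This gives membership in NP, and hardness is inherited from CQ evaluation.

For (3), we encode choices by variables ranging over $\{0,1\}$, as Gottlob and Schwentick (2012) do. Take a copy of every view for every query atom. From bits selecting the views, a polynomial-size circuit checks the first two conditions. It also computes a bit $b_{UV}$ saying whether $\theta$ identifies the data variables $U$ and $V$. The rewriting guesses and checks all gate values. It requires $b_{UV}=0\vee U=V$ for each pair, and it requires the data atoms of the selected views and the added $\mathsf{con}$ atoms. All these conditions are positive. □

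### 4.2 Certificates

We want to rebuild any finite part of the chase one null at a time, without naming high nulls outside that part.

A *labelled CQ* $\beta$ is a conjunction of atoms over variables, some of which carry a term as a label. For a set $Y$ of high nulls, we obtain the sentence $\beta[Y]$ as follows. Every variable whose label is low or lies in $Y$ is replaced by its label. All other variables are existentially quantified, separately even if their labels coincide. If $Y\subseteq Y'$, then $\beta[Y']$ implies $\beta[Y]$.

**Definition 4 (Certificates).** $\Sigma$ has *certificates of size $\ell$* if, for every $D$, each high null $n$ has a labelled CQ $\beta_n$ with at most $\ell$ variables and a set $\mathsf{st}(n)$ such that:

- **(C1)** Exactly one variable of $\beta_n$ is labelled $n$. The set $\mathsf{old}(n)$ of its other high labels consists of nulls older than $n$.
- **(C2)** If $n$ is the youngest null of an event $e$ and $Y$ contains the high nulls of $H(e)$, then $\beta_n[Y]$ implies $H(e)$.
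- **(C3)** $\mathsf{st}(n)\subseteq\mathsf{old}(n)$, and $m\in\mathsf{st}(n)$ implies $\mathsf{st}(m)\subseteq\mathsf{st}(n)$.
- **(C4)** Whenever $\mathsf{st}(n)\subseteq Y\subseteq\mathsf{old}(n)$,

$$E\cup\{\beta_m[Y]:m\in Y\}\models_\Sigma\beta_n[Y].$$

**Lemma 2.** *A tree-like set whose body queries are rewritable has certificates of bounded size.*

*Proof.* Let $s$ bound $s(q)$ for the body queries. For a high event $e$, let $N(e)$ consist of $e$ and the high events in $J_s(\mathsf{bag}(e))$. Its size is bounded independently of $D$.

Suppose $e$ has parent $p$. Then $\mathsf{bag}(e)\subseteq\mathsf{bag}(p)\cup\mathsf{new}(p)$, and the high frontier terms of $p$ lie in $\mathsf{bag}(p)$. Since subterms of low terms are low,

$$N(e)\setminus\{e\}\subseteq N(p).$$

By Theorem 1(2), $E\cup H(N(e)\setminus\{e\})$ entails the body query of $e$ at $\mathsf{fr}(e)$. Consequently,

$$E\cup H(N(p))\models_\Sigma\exists\,\mathsf{new}(e)\ H(N(e)).\tag{1}$$

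If $e$ has no parent, then $N(e)=\{e\}$ and (1) holds with $E$ alone on the left.

For $n\in\mathsf{new}(e)$, obtain $\beta_n$ from $H(N(e))$ by replacing each term with its own variable. Keep as labels the low terms, the nulls of $\mathsf{bag}(e)$, and the nulls of $\mathsf{new}(e)$ up to $n$. Put $\mathsf{st}(n)=\emptyset$. Conditions (C1)–(C3) are immediate.

For (C4), let $Y\subseteq\mathsf{old}(n)$. If $Y=\emptyset$, apply (1) along the parent chain from its first event to $e$.

Otherwise, let $m$ be the youngest null of $Y$, created by $e'$. If $e'\ne e$, then $Y\subseteq\mathsf{bag}(e)\subseteq\mathsf{bag}(p)\cup\mathsf{new}(p)$. Repeating this argument shows that $e'$ is $e$ or an ancestor of $e$, and that $Y\subseteq\mathsf{bag}(e')\cup\mathsf{new}(e')$.

Thus $\beta_m[Y]$ is $H(N(e'))$ with exactly the high nulls outside $Y$ quantified. Apply (1) along the chain from $e'$ to $e$. None of the newly chosen nulls lies in $Y$, so we obtain $\beta_n[Y]$. □

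**Lemma 3.** *A sticky-like set has certificates of bounded size.*

*Proof.* For an application $\nu$, let $\gamma_\nu$ be the head of its rule, with variables that have the same single origin identified. Label every variable by its image.

For $n\in\mathsf{new}(e)$, obtain $\beta_n$ from $\gamma_e$ by removing the labels younger than $n$. Let $\mathsf{st}(n)$ be the set of nulls joined in the derivation tree of $e$.

Conditions (C1) and (C2) are immediate. Definition 2 gives $\mathsf{st}(n)\subseteq\mathsf{old}(n)$. If $m\in\mathsf{st}(n)$, the tree of the event creating $m$ occurs as a subtree of the tree of $e$. This proves (C3).

For (C4), let $\mathsf{st}(n)\subseteq Y\subseteq\mathsf{old}(n)$, and take a model of $\Sigma$ and the premises of (C4). We show by induction from the leaves that it satisfies $\gamma_\nu[Y]$ at every node $\nu$ of the tree of $e$.

If $\nu$ creates a null of $Y$, let $m$ be the youngest such null. Then $\gamma_\nu[Y]$ is the premise $\beta_m[Y]$.

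Otherwise, choose witnesses for $\gamma_\mu[Y]$ at each child $\mu$. A variable mapped to a high null outside $Y$ has just one origin, because $Y$ contains all joined nulls. Distinct quantified variables of one child have distinct origins, and different children have disjoint sets of origins. We can therefore give each such body variable of $\nu$ the witness chosen for its origin. Give all other body variables their images.

Each body atom whose image has a high null now holds by the formula of its child. The other body atoms follow from $E$. Applying the rule yields $\gamma_\nu[Y]$.

At the root, $\gamma_e[Y]=\beta_n[Y]$. □

### 4.3 Main results

**Theorem 2 (Normal form).** *Let $\Sigma$ be tree-like or sticky-like. Then $\Sigma$ is first-order rewritable iff it is equivalent to a pairing program. If it is, such a program can be computed from $\Sigma$ and the parameters in Definition 1 or 2.*

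*Proof.* ("⇐") This is Proposition 1(1).

("⇒") By Lemmas 2 and 3, $\Sigma$ has certificates of some computable size $\ell$. Write $C=\mathsf{chase}(D,\Sigma)$. We define an output on $\mathbb A$ by positive formulas that do not depend on $D$, and compare it with $C$.

**Step 1: constructors.** Any finite list of function symbols $g_1,g_2,\dots$ can be represented in $\mathbb A$ by

$$g_i(a_1,\dots,a_j)=\langle\bar\imath,\langle a_1,\langle\cdots\langle a_j,\mathit{nil}\rangle\cdots\rangle\rangle\rangle,$$

where the $\bar\imath$ are distinct trees built from $\mathit{nil}$. These *constructors* are injective and have positively definable graphs. Their ranges are pairwise disjoint and contain no constant. Each value is a larger tree than its arguments.

We use one constructor for each Skolem symbol, and so regard the terms of $C$ as elements of $\mathbb A$.

**Step 2: the low part.** By Theorem 1(1), an event with rule $\sigma$ and frontier image $\mathbf t$ occurs iff the events in $J(\mathbf t)$ occur and $D\cup H(J(\mathbf t))$ entails the body query of $\sigma$ at $\mathbf t$.

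Apart from the constants at their leaves, low events have finitely many shapes. By Lemma 1 and induction on depth, occurrence is a positive condition for each shape. Hence the relations of $E$ and the set of low terms are positively definable.

**Step 3: the output.** A *type* $\tau$ consists of a conjunction of atoms with at most $\ell$ variables, together with:

- a distinguished variable $Z$;
- disjoint lists $\mathbf U$ and $\mathbf V$ of other variables;
- a subset $S$ of $\mathbf V$.

There are finitely many types up to renaming. Take a new constructor $g_\tau$ for each.

A *node* is an element $a=g_\tau(x,\mathbf c,\mathbf b)$, where $\mathbf c$ consists of low terms and $x,\mathbf b$ are arbitrary. Let $\mathsf{old}(a)$ be the set of entries of $\mathbf b$, and let $\mathsf{st}(a)=\{b_i:V_i\in S\}$. For a set $Y$ of nodes, obtain $\beta_a[Y]$ from the conjunction of $\tau$ by substituting

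- $\mathbf c$ for $\mathbf U$,
- $a$ for $Z$ if $a\in Y$, and
- $b_i$ for $V_i$ if $b_i\in Y$,

and quantifying the remaining variables.

A node $a$ is *justified* if all members of $\mathsf{old}(a)$ are nodes and

$$E\cup\{\beta_b[Y]:b\in Y\}\models_\Sigma\beta_a[Y]\quad\text{whenever }\mathsf{st}(a)\subseteq Y\subseteq\mathsf{old}(a).\tag{2}$$

The members of $\mathsf{old}(a)$ need not be justified themselves, so this definition is not recursive.

Let $s$ bound $s(q)$ for the atomic queries $q=p(\mathbf X)$. Let $K_0$ bound the number of terms in $H(J_s(\mathbf t))$ for tuples $\mathbf t$ no longer than the maximum arity. Put $K=K_0(\ell+1)$.

A *block* is a possibly empty set $B$ of at most $K$ justified nodes such that $\mathsf{st}(a)\subseteq B$ for all $a\in B$. We output $\hat p(\mathbf a)$ if some block $B$ satisfies

$$E\cup\{\beta_b[B]:b\in B\}\models_\Sigma p(\mathbf a),\tag{3}$$

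where each entry of $\mathbf a$ is low or belongs to $B$.

**Step 4: the output is positively definable.** Consider justification. Fix the types of $a$ and of the entries of $\mathbf b$. Also fix a pattern of equalities among the $\mathbf V$-arguments of all these nodes. For this pattern, (2) is a finite conjunction of entailments of a fixed form. Each is positive by Lemma 1 and Step 2.

Take the disjunction over all types and patterns, asserting the equalities of each pattern but no inequalities. Every justified node satisfies this formula.

Conversely, suppose $a$ satisfies a disjunct, possibly with additional equalities. Given $Y$ as in (2), use the conjunct for those classes of arguments of $a$ whose values lie in $Y$. Its conclusion is exactly $\beta_a[Y]$. Its premises instantiate a subset of the variables instantiated in the formulas $\beta_b[Y]$, so they follow from those formulas. Hence (2) holds.

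For (3), similarly fix the number and types of the members of $B$, and a pattern of equalities among them and their $\mathbf V$-arguments. Closure under $\mathsf{st}$ is expressed by equalities. Additional equalities only strengthen the premises of (3). The output is therefore defined by finitely many views.

**Step 5: $C$ maps into the output.** Define $\kappa$ to be the identity on low terms. For a high null $n$, let $\tau$ be the type given by $\beta_n$ and $\mathsf{st}(n)$, with low labels $\mathbf c$ and older high labels $\mathbf m$. Put

$$\kappa(n)=g_\tau(n,\mathbf c,\kappa(\mathbf m)).$$

This recursion is well founded by (C1), and the first argument makes $\kappa$ injective. By (C4), every $\kappa(n)$ is justified.

Let $p(\mathbf t)\in C$. Theorem 1(2) gives $D\cup H(J_s(\mathbf t))\models_\Sigma p(\mathbf t)$. Let $B_0$ consist of the high nulls $n$ of $H(J_s(\mathbf t))$ and the members of their sets $\mathsf{st}(n)$. By (C3), $\kappa(B_0)$ is a block.

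The heads of low events lie in $E$. By (C2), the heads of high events in $J_s(\mathbf t)$ follow from the formulas $\beta_n[B_0]$ with $n\in B_0$. Hence $\hat p(\kappa(\mathbf t))$ is output.

**Step 6: every finite part of the output maps into $C$.** Choose a block for each atom of the finite part, and let $M$ be the union of these blocks. All nodes in $M$ are justified, and $M$ is closed under $\mathsf{st}$.

Let $h$ be the identity on low terms. We extend it to $M$ in order of increasing tree size, maintaining

$$C\models h(\beta_a[M])\tag{4}$$

for every node $a$ already treated.

For the next node $a$, put $Y=M\cap\mathsf{old}(a)$. Then $\mathsf{st}(a)\subseteq Y$. Each $b\in Y$ is smaller than $a$, so (4) gives $C\models h(\beta_b[Y])$. Since $C$ is a model of $E\cup\Sigma$, condition (2) gives $C\models h(\beta_a[Y])$.

The sentence $\beta_a[Y]$ differs from $\beta_a[M]$ only in that $Z$ is quantified. Choose $h(a)$ to be a witness for $Z$. This establishes (4) for $a$.

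Finally, if $\hat p(\mathbf a)$ has block $B\subseteq M$, then (3) and (4) give $p(h(\mathbf a))\in C$.

Both $\kappa$ and $h$ fix the constants of $D$. Thus the output and $C$ give the same answers to all CQs. Every step of the construction is effective. □

Combining Theorem 2 with Proposition 1 gives the following gap: in these classes, either some query has no first-order rewriting, or all queries have small ones.

**Corollary 3.** *Fix a first-order rewritable set that is tree-like or sticky-like. Every CQ $q$ has a UCQ rewriting with disjuncts of size $O(|q|)$. A positive rewriting with two auxiliary constants is computable in time polynomial in $|q|$. Query answering, with the database and the query as input, is in NP.*

Rewritability is a requirement on infinitely many queries. The proof shows that finitely many suffice here.

**Corollary 4.** *Given a tree-like or sticky-like set together with its parameters, first-order rewritability is semi-decidable.*

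*Proof.* First try to compute rewritings of the atomic queries and the body queries. If this succeeds, compute $\ell$. Then try to compute rewritings of the finitely many CQs with at most $\ell$ variables. The proof of Theorem 2 uses no other rewriting. So if all these computations halt, $\Sigma$ is equivalent to a pairing program and is rewritable. Conversely, they all halt when $\Sigma$ is rewritable. □

Decidability is impossible, because both classes contain all sets of full TGDs.

## 5 Generalisation to Layered Rule Sets

A rule set may use different kinds of recursion in different places. Call $\Sigma_1,\dots,\Sigma_j$ a *layering* of their union if no head predicate of a layer occurs in a body of an earlier layer.

**Theorem 5.** *Suppose $\Sigma$ has a layering in which every layer is first-order rewritable and is tree-like or sticky-like. Then $\Sigma$ is equivalent to a pairing program.*

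*Proof.* By Theorem 2 and induction, it suffices to combine two layers with equivalent programs $\Pi_1$ and $\Pi_2$. Let $O$ be the output of $\Pi_1$ on $D$, with hats removed.

The layers can be chased in succession. Finite parts of $O$ and of $\mathsf{chase}(D,\Sigma_1)$ map into the other instance, fixing constants. Since entailment of a CQ uses only finitely many facts, $\Sigma$ on $D$ gives the same answers as $\Pi_2$ on $O$.

It remains to simulate the trees $\mathbb A'$ over $O$ inside the trees $\mathbb A$ over $D$. Take constructors $\mathit{leaf}$, $\mathit{nil}'$ and $\mathit{pair}'$. For a term $a$ of $O$, put $\iota(a)=a$ if $a$ is a constant of $D$, and $\iota(a)=\mathit{leaf}(a)$ otherwise. This case distinction is positive, because a non-constant is either $\mathit{nil}$ or a pair.

Evaluate the views of $\Pi_2$ on $\mathbb A$ under the following positive interpretation:

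- the input relations and $\mathsf{con}$ are those of $\iota(O)$;
- $\mathsf{nil}$ and $\mathsf{pair}$ are the graphs of $\mathit{nil}'$ and $\mathit{pair}'$;
- $\mathsf{dom}$ holds everywhere.

The map $\iota$ extends to a homomorphism from $\mathbb A'$ into this structure. In the other direction, send $\iota(a)$ to $a$, send $\mathit{pair}'(x,y)$ to the pair of the images of $x$ and $y$, and send everything else to $\mathit{nil}$. This is also a homomorphism. Both maps fix the constants of $D$, so the two outputs give the same answers. □

## 6 Relationship to Other Classes

We now check the classes promised in the abstract. A set is a *greedy bounded-treewidth set* if, in every derivation, the nulls in the frontier image of an application occur together in the head image of one earlier application (Baget et al. 2011b). This class contains the weakly frontier-guarded sets, and hence the linear, multi-linear, guarded, frontier-guarded and weakly guarded sets.

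**Proposition 2.** *The following sets are tree-like:*

1. *greedy bounded-treewidth sets;*
2. *sets whose non-full rules have at most one frontier variable, including all single-head sets over predicates of arity at most two;*
3. *sets whose Skolem chase terminates on every database, including weakly acyclic sets.*

*The following sets are sticky-like:*

4. *weakly sticky sets, including sticky sets;*
5. *shy sets;*
6. *single-head domain-restricted sets.*

*In each case, suitable parameters are computable from the rule set.*

*Proof.* (1) Take $r=0$, and let $\mathsf{bag}(e)$ be the set of nulls in $\mathsf{fr}(e)$. If it is non-empty, consider the first application whose head image contains it. That application creates one of its members, since otherwise greediness would give an earlier one. It therefore creates the youngest member, as Definition 1 requires.

(2) Use the same bags. Each has at most one member.

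(3) Every database maps into the database of all facts over one constant. The induced map between Skolem chases preserves nesting depth (Marnette 2009). Take $r$ to be the greatest depth in the finite chase of that database. There are then no high events.

(4) In a weakly sticky set, a variable that is repeated in a body either occurs at a position of finite rank or is unmarked (Calì, Gottlob, and Pieris 2012). Induction on the chase shows that a position of rank $j$ holds only terms of depth at most $j+1$. Choose $r$ above all finite ranks.

A joined null is the image of a repeated body variable somewhere in the derivation tree. The null is high, so this variable is unmarked. An unmarked variable occurs in every head atom of its rule, and only at positions where no body has a marked variable. The null therefore passes through unmarked variables to the frontier of the root.

(5) Take $r=0$. In a shy set, a variable shared by two body atoms is never mapped to a null. Moreover, head variables from different body atoms are never mapped to the same null (Leone et al. 2012). By induction on derivation trees, every variable mapped to a null has one origin, and head variables mapped to the same null have the same origin. No null is joined.

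(6) The head of such a rule contains all or none of its body variables (Baget et al. 2011a). Take $r=1$. Rules of the second kind produce only low terms. Every rule in the derivation tree of a high event therefore keeps all its body variables. □

Two limits of Theorem 2 should be noted.

First, it fails without a structural hypothesis. Ostropolski-Nalewaja et al. (2022) give a fixed rewritable set whose rewritings require exponentially large disjuncts. By Proposition 1, that set is not equivalent to a pairing program.

Second, the fixed loop cannot be replaced by linear rules, that is, rules with one body atom. This remains so if the linear rules may depend on $\Sigma$.

**Proposition 3.** *Some sticky and weakly guarded set is not equivalent to any set of linear TGDs followed by a layer of views.*

*Proof.* Consider the rules

$$\mathsf a(X)\to\exists Z\,\mathsf{node}(Z),\qquad \mathsf{node}(Y),\mathsf a(X)\to\exists Z\ \mathsf{step}(Y,X,Z),\mathsf{node}(Z).$$

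Let $D=\{\mathsf a(c_1),\dots,\mathsf a(c_4)\}$. In the chase, each null has at most one incoming step. So two paths of length two with different label sequences never have the same endpoint.

A set of linear TGDs has a universal model on $D$ that consists of four disjoint isomorphic copies, one for each constant. Permuting the copies also preserves the output of any views.

Under equivalence, this output has a path labelled $c_1,c_2$. Its endpoint lies in the copy of some constant $c$. Choose $i\in\{1,2\}$ with $c_i\ne c$, and choose $c'\notin\{c,c_1,c_2\}$. Swapping the copies of $c_i$ and $c'$ fixes the endpoint and changes the label sequence. The output therefore satisfies a CQ that is not entailed. □

## 7 Concluding Remarks

For the guarded, sticky, shy and terminating classes considered here, first-order rewritability has a common explanation. The recursion of a rewritable set can be replaced by the free construction of pairs, with every test on the data postponed to one non-recursive layer. Pairing programs thus give a decidable syntax that expresses every rewritable member of these classes, although those members cannot be recognised by an algorithm.

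The translation preserves answers to conjunctive queries, not models, and we give no useful bound on its size. Our tree-like condition also requires a decomposition that follows the order in which nulls are created. We leave open whether Theorem 2 holds whenever the Skolem chase of every database has finite treewidth.
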